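# HOW MUCH SMOOTHNESS DOES AN ADDITIVE NOISE ADD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bounded, compactly supported density of finite smoothness, and let $\varphi$ be a noise density whose characteristic function is positive and comparable to $(1+t^2)^{-\nu/2}$. We compare the Besov smoothness parameters $s_p^*(f)$ and $s_p^*(f*\varphi)$ as functions of $1/p$. For $\nu\ge 1/2$ we determine all pairs of functions that occur. They are linked by exactly two conditions: an interpolation inequality, and a common supporting line at $p=2$ after a shift by $\nu$. For every $\nu>0$ and each fixed $p$ we find the exact range of $s_p^*(f*\varphi)-s_p^*(f)$. Its maximum is $\nu+|1/p-1/2|$, however small $\nu$ is. If the noise is only known to belong to this class, $s_p^*(f)$ is identifiable for $p=2$ and for no other $p$.

*Key words and phrases.* Smoothness parameter, density, additive noise, Besov spaces, Fourier multipliers.

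## 1. Introduction

The smoothness parameter of a density $f$ is
$$s_p^*(f):=\sup\{s>0: f\in B^s_{p,\infty}(\mathbb R)\},\qquad 1\le p\le\infty,\quad \sup\emptyset=0.$$
Dziedziul and Ćmiel [2] constructed a pseudo-consistent estimator of it, meaning one whose lower limit is almost surely $s_p^*(f)$. A test for piecewise-smooth densities is given in [1]. Zhao and Zhuang [11] considered a sample from $f*\varphi$, where the noise density $\varphi$ is known. Of the assumptions on the noise in [5] they keep only

**(C)** $\quad\widehat\varphi(t)\ge C(1+t^2)^{-\nu/2}$,

and they estimate $s_p^*(f)$ from deconvolved wavelet coefficients.

Is the deconvolution needed? A noise of order $\nu$ is commonly said to add $\nu$ derivatives. So one might estimate the smoothness of the observed density and subtract $\nu$. To make the order unambiguous, we add to (C) the matching upper bound. Let $\varphi_0$ be the symmetrized gamma density, with $\widehat\varphi_0(t)=(1+t^2)^{-\nu/2}$, and put
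$$\mathcal N_\nu:=\{\text{densities }\varphi:\ c\,\widehat\varphi_0\le\widehat\varphi\le C\,\widehat\varphi_0\text{ for some }c,C>0\}.$$
Let $\mathcal F$ be the class of bounded, compactly supported densities with $s_2^*(f)<\infty$. We ask how $s_p^*(f)$ and $s_p^*(f*\varphi)$ are related when $f\in\mathcal F$ and $\varphi\in\mathcal N_\nu$.

The rule $s_p^*(f*\varphi)=s_p^*(f)+\nu$ holds for $p=2$ by Plancherel's theorem. It holds for all $p$ under Mikhlin conditions on the derivatives of $\widehat\varphi$, in particular for $\varphi_0$ [9]. We show that without such conditions one more thing survives: the graphs of $s_p^*(f)$ and $s_p^*(f*\varphi)-\nu$ against $1/p$ have a common supporting line at $p=2$.

For $\nu\ge1/2$, this fact and a Riesz–Thorin inequality are the only links between the two graphs (Theorem 3.1). This range of $\nu$ covers every square integrable noise density in the class. For all $\nu>0$, Theorem 3.2 gives the exact range of the gain at a fixed $p$, and Corollary 3.2 gives the exact extent to which $s_p^*(f)$ is unidentified when only $\nu$ is known. For $\nu>1$, Theorem 3.3 shows that the common supporting line is lost if $\widehat\varphi$ is replaced by $|\widehat\varphi|$ in the definition of the class.

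The closest earlier results come from harmonic analysis. Oscillating multipliers are the classical source of a loss proportional to $|1/p-1/2|$; see Hirschman [3] and Miyachi [6]. Jaffard [4] studied functions with prescribed Besov smoothness for all $p$. Random measures with small Fourier transform go back to Salem [8]. Lemma 2.5 uses the growth of convolution powers that underlies the Wiener–Pitt phenomenon [7, 10]. Here we must prescribe the smoothness of both $f$ and $f*\varphi$ while keeping $f$, $\varphi$ and $\widehat\varphi$ nonnegative. We know of no earlier description of these pairs.

The rest of this section fixes notation. Section 2 contains the constructions, and Section 3 the main results.

We write $\widehat h(t)=\int h(x)e^{-itx}dx$ and $h^\vee$ for the inverse transform. The *spectrum* of $h$ is the support of $\widehat h$. Constants in $\lesssim$ and $\asymp$ do not depend on $p$ or on the frequency parameters $j$ and $D$. The minimum is denoted by $\wedge$. Throughout, $p$ and $y$ are related by
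$$y=\frac1p-\frac12\in I:=\Big[-\frac12,\frac12\Big],$$
and $S_h(y):=s_p^*(h)$ is the *profile* of $h$.

Let $\Delta_j$ be the usual Littlewood–Paley operators, with real even symbols supported in $2^{j-1}\le|t|\le2^{j+1}$. For $h\in L^1\cap L^\infty$, the Fourier description of Besov spaces [9] gives
$$S_h(y)=\liminf_{j\to\infty}\frac{-\log_2\|\Delta_jh\|_p}{j}.\tag{1}$$
Bernstein's inequality states that if $v$ has spectrum in $[-2D,2D]$ and $p\le q$, then
$$\|v\|_q\lesssim D^{1/p-1/q}\|v\|_p.\tag{2}$$

**Lemma 1.1** (cf. [4]). *For $h\in L^1\cap L^\infty$, the profile $S_h:I\to[0,\infty]$ is concave and $S_h(y)-y$ is nonincreasing. It is finite if $S_h(0)<\infty$. It is nondecreasing if $h$ has compact support.*

*Proof.* The first two claims follow from (1), by Hölder's inequality and by (2). Finiteness follows from $S_h(y)+S_h(-y)\le2S_h(0)$. For the last claim, apply Hölder's inequality to the finite differences of $h$ with step at most $1$, whose supports lie in a fixed interval. □

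## 2. Construction of densities and noises

We shall use a simple majorant. Suppose a family of functions satisfies $|K(x)|\le C_N(1+|x|)^{-N}$ for all $N$, with common constants. Then all $|K|$ are dominated by one even Schwartz function $\omega$ with spectrum in $[-1/2,1/2]$. Indeed, take such a function $\omega_0\ge0$ with $\omega_0\ge1$ on $[-1,1]$, and put $\omega=\sum_na_{|n|}\omega_0(\cdot-n)$ for a suitable rapidly decreasing sequence $(a_n)$.

Fix even smooth functions $\chi,\widetilde\chi$ with values in $[0,1]$. Here $\chi\ne0$ is supported in $1<|\xi|<2$, while $\widetilde\chi$ is supported in $1/2<|\xi|<3$ and equals $1$ on $1\le|\xi|\le2$. For $D\ge1$ put
$$\Gamma_D:=\{D\le|t|\le2D\},\qquad A_D(\xi):=(D^{-2}+\xi^2)^{-\nu/2}\,\widetilde\chi(\xi).$$
The functions $A_D$ form a bounded set in $C_c^\infty$, and so do their analogues with exponent $+\nu/2$. Hence
$$\|v*\varphi_0\|_p\asymp D^{-\nu}\|v\|_p\quad\text{if $v$ has spectrum in }\Gamma_D.\tag{3}$$

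**Definition 2.1.** Let $P,Q$ be bounded real functions on a set $J\subset I$, and let $0<\epsilon<1/2$. An *$\epsilon$-block* for $(P,Q)$ consists of a number $D>1/\epsilon$, a real Schwartz function $u$ and an even Schwartz function $k\ge0$ such that:

- **(B1)** $u$ has spectrum in $\Gamma_D$, $k$ has spectrum in $[-3D,3D]$, $|\widehat k|\le\epsilon\widehat\varphi_0$, and $\|u\|_1,\|u\|_\infty\le D^\epsilon$.
- **(B2)** For $y\in J$,
$$\big|\log_D\|u\|_p+P(y)\big|\le\epsilon,\qquad \big|\log_D\|u*(\varphi_0+k)\|_p+\nu+Q(y)\big|\le\epsilon.$$
- **(B3)** $|u^{(n)}(x)|\le(D|x|)^{-1/\epsilon}$ for $|x|\ge1$ and $0\le n\le1/\epsilon$.

The pair is *attainable* on $J$ if it has an $\epsilon$-block for every $\epsilon$. It is *locally attainable* if $k$ can also be taken to satisfy the bounds in (B3). When $J$ is not mentioned, $J=I$.

Both properties pass to uniform limits of pairs.

**Remark 2.1.** Let $J$ be a single point. Replacing $k$ by $sk$ with $0\le s\le1$ preserves (B1) and (B3). The number
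$$d(s):=-\nu-\log_D\big(\|u*(\varphi_0+sk)\|_p/\|u\|_p\big)$$
is continuous in $s$, and $d(0)=O(1/\log D)$ by (3). So if $(P,P+d)$ is (locally) attainable, then so is $(P,P+d')$ for every $d'$ between $0$ and $d$. For the same reason, the second condition in (B2) may be replaced by the one-sided estimate $d(1)\ge d-\epsilon$ if $d\ge0$, or $d(1)\le d+\epsilon$ if $d\le0$.

The first lemma turns blocks into densities.

**Lemma 2.1.** *Let $\nu>0$ and let $(P_i,Q_i)$, $i\ge1$, be attainable on $J$. There are a continuous, compactly supported density $f$ and $\varphi\in\mathcal N_\nu$ such that, on $J$,*
$$S_f=\liminf_iP_i,\qquad S_{f*\varphi}=\nu+\liminf_iQ_i.$$
*One can make $\sup|\widehat\varphi/\widehat\varphi_0-1|$ arbitrarily small. If all the pairs are locally attainable, $\varphi$ can also be taken compactly supported.*

*Proof.* Choose $\epsilon_i$-blocks $(D_i,u_i,k_i)$ successively, with $\epsilon_1$ small and
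$$\epsilon_{i+1}\le\tfrac1{100}D_i^{-2-\nu-\sup|Q_i|}.$$
Then $D_{i+1}\ge100D_i^2$ and $\epsilon_{i+1}\le\epsilon_i/100$. Since $\|k_i\|_1=\widehat k_i(0)\le\epsilon_i$, the function $\Phi:=\varphi_0+\sum_ik_i$ is integrable. It is even and nonnegative, and $|\widehat\Phi/\widehat\varphi_0-1|\le2\epsilon_1$. Put $\varphi=\Phi/\int\Phi$.

For $l<i$ we have $u_i*k_l=0$. For $y\in J$,
$$\Big\|\sum_{l>i}u_i*k_l\Big\|_p\le2\epsilon_{i+1}D_i^{\epsilon_i}\le\tfrac12\|u_i*(\varphi_0+k_i)\|_p.$$
Thus $\|u_i*\Phi\|_p\asymp\|u_i*(\varphi_0+k_i)\|_p$.

Let $u=\sum_ic_iu_i$ with $c_i=3^{-i}D_i^{-\epsilon_i}$. The series converges in $L^1$ and uniformly, $|u|\le1/2$, and $\log_{D_i}c_i\to0$. The symbol of each $\Delta_j$ meets at most one band $\Gamma_{D_i}$. Each band meets boundedly many symbols, all with $2^j\asymp D_i$. So (1) gives $S_u=\liminf P_i$ and $S_{u*\Phi}=\nu+\liminf Q_i$ on $J$.

Take an even $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. Let $f=c\,\zeta\cdot(1+u)$, normalized to be a density. By (B3), $f-cu$ is a Schwartz function. Such a function, and its convolution with any integrable function, belongs to every $B^s_{p,\infty}$. Hence $f$ and $f*\varphi$ have the required profiles.

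In the local case, $\Phi$ is smooth on $|x|>1$, and it and all its derivatives decrease rapidly. So $(1-\zeta(\cdot/L))\Phi\to0$ in the Schwartz space as $L\to\infty$. Replace $\Phi$ by $\zeta(\cdot/L)\Phi$ with $L$ large. This changes $\widehat\Phi/\widehat\varphi_0$ arbitrarily little and leaves the profiles unchanged. □

The next blocks spread or concentrate a wave packet.

**Lemma 2.2.** *Let $\nu\ge1/2$. Let $\ell,\ell'$ be affine functions with slopes in $[0,1]$ and $\ell(0)=\ell'(0)$. Each of the pairs $(\ell,\ell\wedge\ell')$ and $(\ell\wedge\ell',\ell)$ is locally attainable, provided that its first component is nonnegative on $I$.*

*Proof.* By taking uniform limits, we may assume that the two lines, in some order, are $e+\alpha y$ and $e+\beta y$ with $0<\alpha<\beta\le1$. Put $R=D^{\beta-\alpha}$ and $Z(\xi)=e^{iR\xi|\xi|}$.

For amplitudes $A$ supported in $1/2\le|\xi|\le3$ with uniformly bounded derivatives of each order, and for $|r|\ge1$,
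$$\big|(Ae^{ir\xi|\xi|})^\vee(x)\big|\le C_N|r|^{-1/2}(1+|x/r|)^{-N}.\tag{4}$$
This follows from van der Corput's lemma when $|x|\le12|r|$, and from integration by parts otherwise.

*The noise.* Let $K=(A_D\cdot(Z+Z^{-1}))^\vee$, a real even function. By (4) there is a majorant $\omega$, independent of $D$, with $|K(x)|\le R^{-1/2}\omega(x/R)$. Define
$$k(x)=\kappa D^{1-\nu}\big(K(Dx)+R^{-1/2}\omega(Dx/R)\big)\ge0.$$
The transform of the first term is at most $2\kappa\widehat\varphi_0$ in modulus. That of the second is $O(\kappa D^{-\nu}R^{1/2})$ and vanishes unless $|t|\le D/(2R)$. On that interval,
$$\widehat\varphi_0(t)\gtrsim(R/D)^\nu\ge D^{-\nu}R^{1/2},$$
because $\nu\ge1/2$. Hence $|\widehat k|\le\epsilon\widehat\varphi_0$ for a small $\kappa\in(0,1/2)$ independent of $D$. On $\Gamma_D$,
$$\widehat\varphi_0(t)+\widehat k(t)=\widehat\varphi_0(t)\,m(Z(t/D)),\qquad m(z):=1+\kappa(z+z^{-1}).\tag{5}$$

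*One packet.* Let $W(z)=\sum_{n\in\mathbb Z}w_nz^n$ have real, exponentially decreasing coefficients. Put $v[W]=(\chi\cdot W(Z))^\vee$, a real Schwartz function. We have $\|v[1]\|_p\asymp1$, and (4) gives $\|v[z^n]\|_p\lesssim(|n|R)^y$ for $n\ne0$. Summing gives upper bounds for $\|v[W]\|_p$.

For lower bounds, note that $\int v[W]\,v[z^n]\to w_n\|\chi\|_2^2/(2\pi)$ as $R\to\infty$. By Hölder's inequality, for large $D$ we get $\|v[W]\|_p\gtrsim1$ if $w_0\neq0$, and $\|v[W]\|_p\gtrsim R^y$ if $w_n\ne0$ for some $n\ne0$. All Laurent coefficients of $1/m$ on the unit circle are nonzero, since $1/m$ is a multiple of a Poisson kernel. Therefore
$$\|v[W]\|_p\asymp\begin{cases}1,&W=1,\\ R^y,&W=z,\\ \max(1,R^y),&W\in\{m,\ 1/m,\ zm,\ z/m\}.\end{cases}\tag{6}$$
By (4), each of these functions and each of its derivatives is $O((1+|x|/R)^{-N})$ for every $N$.

*Many packets.* Let $M=\lfloor D^{1-\beta}\rfloor$ and
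$$u[W](x)=D^{\beta/2-e}\sum_{n=1}^Mv[W]\big(Dx-nRD^{\alpha/2}\big).$$
Up to errors smaller than every power of $D$, the summands have disjoint supports. Thus
$$\|u[W]\|_p\asymp D^{-e-\beta y}\|v[W]\|_p.$$
The three cases of (6) give the exponents $e+\beta y$, $e+\alpha y$ and their minimum.

The packets are centred in $[0,D^{-\alpha/2}]$, and $R/D\le D^{-\alpha}$. So both $u[W]$ and $k$ satisfy (B3) for large $D$. By (5), $u[W]*(\varphi_0+k)=u[mW]*\varphi_0$. In view of (3), the choices $W=1,\ z,\ 1/m,\ z/m$ give the four required pairs. The norm bounds in (B1) hold because the first component is nonnegative. □

The remaining blocks use random measures. Let $\omega$ majorize all the functions $A_D^\vee$, and put
$$\Omega_D(x):=D^{1-\nu}(A_D^\vee+\omega)(Dx).$$
This is an even nonnegative Schwartz function with spectrum in $[-3D,3D]$. It satisfies $|\widehat\Omega_D|\lesssim D^{-\nu}$, and $\widehat\Omega_D=\widehat\varphi_0$ on $\Gamma_D$.

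**Lemma 2.3.** *Fix $a>0$ and a density $q\in C_c^\infty$. Let $M=\lceil D^a\rceil$, let $U_1,\dots,U_M$ be independent with density $q$, and let $x_n$ be numbers with $|x_n|\le5M$. With probability tending to one as $D\to\infty$, the measure $\sigma=M^{-1}\sum_n\delta_{x_n+U_n}$ satisfies*
$$|\widehat\sigma(t)|\le|\widehat q(t)|+M^{-1/2}\log D\qquad(|t|\le3D).\tag{7}$$
*If an even, finitely supported probability measure $\mu$ satisfies this bound and $0\le\gamma\le(M^{1/2}\wedge D^\nu)/\log^2D$, then $k=\gamma\,\Omega_D*\mu$ satisfies $|\widehat k|\lesssim\widehat\varphi_0/\log D$.*

*Proof.* We have $|E\widehat\sigma|\le|\widehat q|$. For fixed $t$, Hoeffding's inequality bounds the probability that $|\widehat\sigma(t)-E\widehat\sigma(t)|>\frac12M^{-1/2}\log D$ by $4\exp(-c\log^2D)$. The function $\widehat\sigma-E\widehat\sigma$ has Lipschitz constant $O(M)$. A union bound over a grid of mesh $M^{-2}$ proves (7). The last claim follows from $|\widehat q|\lesssim\widehat\varphi_0$, together with $D^{-\nu}\lesssim\widehat\varphi_0$ on $[-3D,3D]$. □

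**Lemma 2.4.** *Let $\nu>0$, $a>0$ and $\tau\ge\max(0,a/2-\nu)$. If $(P,Q)$ is attainable, then so is $\big(P,\ Q\wedge(P+\tau-ay)\big)$.*

*Proof.* Take an $\epsilon'$-block $(D,u,k)$ with $\epsilon'$ small. Choose $\sigma$ satisfying (7), with $x_n=5n$ and $q$ supported in $[-1,1]$. Its atoms are at least $3$ apart. By (B3), the part of $u$ outside $[-1,1]$ has $L^p$ norm at most $2D^{-1/\epsilon'}$. This is negligible compared with $M^{-1}\|u\|_p$. Hence
$$\|u*\sigma\|_p\asymp M^{y-1/2}\|u\|_p,$$
and the same holds for the reflection of $\sigma$.

Let $\mu$ be the average of the translate of $\sigma$ by $L$ and its reflection. Then $|\widehat\mu|\le|\widehat\sigma|$ for every $L$. Put
$$\gamma=D^{a/2-\tau}/\log^2D,\qquad k'=k+\gamma\,\Omega_D*\mu.$$
By Lemma 2.3, $|\widehat{k'}|\le(\epsilon'+C/\log D)\widehat\varphi_0$. Moreover,
$$u*(\varphi_0+k')=u*(\varphi_0+k)+\gamma\,\varphi_0*u*\mu.$$
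The right side is a sum of three fixed Schwartz functions, translated by $0$, $L$ and $-L$. For large $L$, its $L^p$ norm is comparable to the largest of their norms, uniformly in $p$. By (3), the two new pieces have norms comparable to $D^{-\nu-\tau+ay}\|u\|_p/\log^2D$. Letting $\epsilon'\to0$ finishes the proof. □

For $\nu<1/2$, the majorant used in Lemma 2.2 has too large a Fourier transform. The next lemma replaces that construction at a single exponent. Its noise has few peaks, while the approximate inverse of the noise has very many.

**Lemma 2.5.** *Let $0<\nu<1/2$ and $y\in I$. The constant pair $(2,2+d)$ is locally attainable on $\{y\}$ whenever $-2\nu|y|\le d\le|y|$.*

*Proof.* Fix an integer $K\ge1$ and numbers $a,\eta>0$ with
$$2\eta<a\le2\nu,\qquad aK\le1-\eta.$$
Fix also an integer $N>\max(K,1/\eta)$. In Lemma 2.3 take $x_n=0$ and $q$ supported in $|x|\le1/(8N)$. Put
$$\mu=\frac1{2M}\sum_{n=1}^M(\delta_{U_n}+\delta_{-U_n}),\qquad \gamma=D^{a/2-\eta},\qquad k=\gamma\,\Omega_D*\mu.$$
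Write $\chi_D=(\chi(\cdot/D))^\vee$ and $r=D^{-1+\eta/2}$. We claim that for large $D$ the points can be chosen so that (7) holds and
$$\|\chi_D*\mu^{*K}\|_1\gtrsim1.\tag{8}$$

The atoms of $\mu^{*K}$ are the values of at most $(2M)^K$ linear forms in $U_1,\dots,U_M$ with integer coefficients. The difference of two distinct forms has a density bounded by $\|q\|_\infty$. So a given form is within $2r$ of another with probability $O(M^Kr)=O(D^{-\eta/2})$. By Markov's inequality, with probability tending to one, half of the mass of $\mu^{*K}$ lies on atoms more than $2r$ from all other atoms. The norm $\|\chi_D\|_1$ is a positive constant, and all but $o(1)$ of it comes from $[-r,r]$. This proves (8).

For $u$ with spectrum in $\Gamma_D$, write $\widetilde u=u+\gamma\mu*u$, so that $u*(\varphi_0+k)=\widetilde u*\varphi_0$. By (3) and Remark 2.1, we need only one-sided bounds on $\|\widetilde u\|_p/\|u\|_p$.

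*The endpoint $d=|y|$.* Fix $K\ge1/(2\nu)$, and take $a=(1-\eta)/K$ with $\eta$ small. Let $v_n=\gamma^n\chi_D*\mu^{*n}$ for $0\le n\le N$. Outside $[-1/4,1/4]$, the $L^1$ norms of these functions are smaller than every power of $D$. By (7), $|\gamma\widehat\mu|\lesssim D^{-\eta}\log D$ on $\Gamma_D$. Young's inequality, and the Cauchy–Schwarz inequality with Plancherel's theorem, give respectively
$$\|v_n\|_1\lesssim\gamma^n,\qquad \|v_n\|_1\lesssim D^{1/2}(D^{-\eta}\log D)^n.$$
By (8), $\|v_K\|_1\gtrsim\gamma^K=D^{1/2-(K+1/2)\eta}$. This dominates all the other norms, by the first bound for $n<K$ and the second for $n>K$. Hence $v=\sum_{n<N}(-1)^nv_n$ satisfies
$$\int_{-1/4}^{1/4}|v|\gtrsim D^{1/2-(K+1)\eta},\qquad \|\widetilde v\|_1=\|\chi_D-(-1)^Nv_N\|_1\lesssim1.$$

If $p\le2$, take $u=v$. Then $\|u\|_p\gtrsim D^{1/2-(K+1)\eta}$, while $\|\widetilde u\|_p\lesssim D^{1-1/p}$ by (2).

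If $p>2$, take $u=v*b$, where $b(x)=\operatorname{sgn}v(-x)\,\mathbf 1_{\{|x|\le1/4\}}$. Then $\|\widetilde u\|_p\le\|\widetilde v\|_1\|b\|_p\lesssim1$, while (2) gives
$$\|u\|_p\gtrsim D^{-1/p}u(0)\gtrsim D^{1/2-1/p-(K+1)\eta}.$$
In both cases $\|\widetilde u\|_p/\|u\|_p\lesssim D^{-|y|+(K+1)\eta}$.

*The endpoint $d=-2\nu|y|$.* Take $K=1$, $a=2\nu$ and $\eta$ small. Let $G$ be the $r$-neighbourhood of the atoms of $\mu$, and let $w=\chi_D*\mu$, an even function. Then $|G|\le4Mr$, and $\int_G|w|\gtrsim1$ by (8).

If $p\le2$, take $u=\chi_D$. Then $\|u\|_p\asymp D^{1-1/p}$. Also $\int_G|\widetilde u|\gtrsim\gamma$, so $\|\widetilde u\|_p\gtrsim\gamma|G|^{1/p-1}$.

If $p>2$, take $u=\chi_D*(\mathbf 1_G\operatorname{sgn}w)$. Then $\|u\|_p\lesssim|G|^{1/p}$. Also $\widetilde u(0)=O(1)+\gamma\int_G|w|$, so $\|\widetilde u\|_p\gtrsim\gamma D^{-1/p}$ by (2).

In both cases $\|\widetilde u\|_p/\|u\|_p\gtrsim D^{2\nu|y|-2\eta}$.

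*Normalization.* Each of the four functions $u$ is the convolution of $\chi_D$ with a measure on $[-1/2,1/2]$ whose total variation is polynomially bounded in $D$. Each has $\|u\|_p\gtrsim D^{-1}$; for the last one, use $\|\widetilde u\|_p\le(1+\gamma)\|u\|_p$. Normalize so that $\|u\|_p=D^{-2}$. Then (B3) holds for $u$ and $k$ when $D$ is large, and (B1) follows from (2), (B3) and Lemma 2.3. Since $\eta$ is arbitrarily small and $K$ does not depend on it, the proof is complete. □

## 3. Main results and proofs

For real functions $S,T$ on $I$, consider the following conditions.

- **(P1)** $S$ and $T$ are concave, $S(y)-y$ and $T(y)-y$ are nonincreasing, and $S$ is nonnegative and nondecreasing.
- **(P2)** $S(0)=T(0)$, and there is $\lambda_0$ such that $S(y)\le S(0)+\lambda_0y$ and $T(y)\le S(0)+\lambda_0y$ on $I$.
- **(P3)** $T(y)\ge S(y)-2\nu|y|$ on $I$.

Under (P1), the slope $\lambda_0$ necessarily lies in $[0,1]$.

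**Theorem 3.1.** (i) *Let $\nu>0$, $f\in\mathcal F$ and $\varphi\in\mathcal N_\nu$. Then $S=S_f$ and $T=S_{f*\varphi}-\nu$ satisfy* (P1)–(P3).

(ii) *Let $\nu\ge1/2$. Every pair satisfying* (P1)–(P3) *arises in this way, with $\sup|\widehat\varphi/\widehat\varphi_0-1|$ as small as desired. The noise can be taken compactly supported if and only if $T$ is nondecreasing.*

*Proof.* (i) Put $f_j=\Delta_jf$ and $g_j=f_j*\varphi$. Plancherel's theorem gives $\|g_j\|_2\asymp2^{-j\nu}\|f_j\|_2$, so $S(0)=T(0)$. Lemma 1.1 now gives (P1).

Since $\widehat\varphi$ is positive,
$$2^{-j\nu}\|f_j\|_2^2\lesssim\frac1{2\pi}\int\widehat\varphi\,|\widehat f_j|^2=\int f_jg_j\le\|f_j\|_{p'}\|g_j\|_p,$$
where $1/p+1/p'=1$. By (1) and the superadditivity of the lower limit, $S(-y)+T(y)\le2S(0)$. That is,
$$T(y)-T(0)\le S(0)-S(-y).$$
The left side is concave, the right side is convex, and both vanish at $0$. So some linear function $\lambda_0y$ lies between them, which is (P2).

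The operator $h\mapsto\varphi*(\Delta_{j-1}+\Delta_j+\Delta_{j+1})h$ sends $f_j$ to $g_j$. Its norm is $O(1)$ on $L^1$ and $L^\infty$, and $O(2^{-j\nu})$ on $L^2$. The Riesz–Thorin theorem gives $\|g_j\|_p\lesssim2^{-j\nu(1-2|y|)}\|f_j\|_p$, which proves (P3).

(ii) For $e\ge S(0)$ write $\ell_e(y)=e+\lambda_0y$. This line lies above both $S$ and $T$. Say that $(P,Q)$ *dominates* if $P\ge S$ and $Q\ge T$. Let $y_0$ be an interior point of $I$.

*Step 1: a dominating attainable pair with $P(y_0)=S(y_0)$.* Let $\ell$ support $S$ at $y_0$, and put $e=\ell(0)$. By Lemma 2.2, the pair $(\ell_e\wedge\ell,\ell_e)$ works and is locally attainable.

*Step 2: a dominating attainable pair with $Q(y_0)=T(y_0)$.* Let $\ell(y)=e+\lambda_1y$ support $T$ at $y_0$. Then $e\ge S(0)$ and $\lambda_1\le1$. If $\lambda_1\ge0$, the locally attainable pair $(\ell_e,\ell_e\wedge\ell)$ works.

If $\lambda_1<0$, set
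$$(e',\lambda)=\begin{cases}\big(e,\ \lambda_0\wedge(\lambda_1+2\nu)\big),&\lambda_1\ge-2\nu,\\ \big(S(1/2),\ 0\big),&\lambda_1<-2\nu,\end{cases}\qquad a=\lambda-\lambda_1,\qquad \tau=e-e'.$$
In both cases $e'\ge S(0)$, $0\le\lambda\le\lambda_0$ and $a>0$. We check that
$$e'+\lambda y\ge S(y)\ \text{ on } I,\qquad \tau\ge\max(0,a/2-\nu).\tag{9}$$
In the first case, $\tau=0$ and $a\le2\nu$. For $y\le0$ we have $e+\lambda y\ge\ell_e(y)\ge S(y)$. For $y\ge0$, combine $S\le\ell_e$ with $S(y)\le T(y)+2\nu y\le e+(\lambda_1+2\nu)y$.

In the second case, $e'\ge S$ by monotonicity. Also $e-a/2\ge T(1/2)\ge e'-\nu$ by (P3), so $\tau\ge a/2-\nu>0$. This proves (9).

Let $P=\ell_{e'}\wedge(e'+\lambda y)$, so that $P\ge S$. The pair $(P,\ell_{e'})$ is attainable by Lemma 2.2. By Lemma 2.4, so is $(P,Q)$ with
$$Q=\ell_{e'}\wedge\big(e+(\lambda_0-a)y\big)\wedge\ell.$$
Since $\lambda_1\le\lambda_0-a\le\lambda_0$, the middle line is a convex combination of $\ell$ and $\ell_e$. Hence $Q\ge T$ and $Q(y_0)=T(y_0)$.

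*Step 3: the endpoint $p=1$.* By (P1), $S$ and $T$ are continuous, except that $T$ may jump down at $y=1/2$. If it does, put $e'=S(1/2)$ and $P=\ell_{e'}\wedge e'$. For each integer $a>2\nu$, apply Lemma 2.4 to $(P,\ell_{e'})$ with $\tau=T(1/2)-e'+a/2$. This choice is allowed by (P3). We obtain attainable pairs $(P,Q_a)$ with $P\ge S$ and
$$Q_a=\ell_{e'}\wedge\big(P+T(1/2)-e'+a(1/2-y)\big).$$
Here $Q_a(1/2)=T(1/2)$. For each $y<1/2$ we have $Q_a(y)=\ell_{e'}(y)\ge T(y)$ once $a$ is large.

*Step 4: conclusion.* List the pairs of Steps 1 and 2 for all rational $y_0$, each infinitely often. If $T$ has a jump, also insert each pair of Step 3 once.

The functions $\liminf P_i$ and $\liminf Q_i$ are concave. They are at least $S$ and $T$ respectively, and agree with them at the rational interior points. By concavity they agree with them on the whole interior, and at each endpoint where the target function is continuous. Step 3 gives equality at the remaining endpoint. Lemma 2.1 now provides $f$ and $\varphi$.

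If $T$ is nondecreasing, it has no jump and $\lambda_1\ge0$ always. Only locally attainable pairs are then used, so $\varphi$ can have compact support. The converse follows from Lemma 1.1. □

A compactly supported piecewise-smooth density whose first discontinuous derivative has order $m$ satisfies $s_p^*(f)=m+1/p$ (see [1, 2]). For such densities, (P2) validates the subtraction rule on half of the range of $p$.

**Corollary 3.1.** *Let $\nu>0$, and let $f\in\mathcal F$ satisfy $s_p^*(f)=m+1/p$ for all $p$. Then $s_p^*(f*\varphi)=s_p^*(f)+\nu$ for all $\varphi\in\mathcal N_\nu$ and $2\le p\le\infty$.*

*Proof.* Here $\lambda_0=1$, so (P2) gives $T\le S$. For $y\le0$, (P1) gives $T(y)\ge T(0)+y=S(y)$. □

We next fix $p$ and allow every order of noise.

**Theorem 3.2.** *Let $\nu>0$, $1\le p\le\infty$ and $\delta=|1/p-1/2|$. As $f$ ranges over $\mathcal F$ and $\varphi$ over the compactly supported members of $\mathcal N_\nu$, the gain $s_p^*(f*\varphi)-s_p^*(f)$ takes exactly the values in*
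$$\big[\nu-(1\wedge2\nu)\delta,\ \nu+\delta\big].\tag{10}$$
*As $\varphi$ ranges over all of $\mathcal N_\nu$, the set of values is* (10) *for $p\ge2$, and is $[\nu-2\nu\delta,\ \nu+\delta]$ for $p\le2$. Every value is attained with $\sup|\widehat\varphi/\widehat\varphi_0-1|$ as small as desired.*

*Proof.* The gain equals $\nu+T(y)-S(y)$, which is at least $\nu-2\nu\delta$ by (P3). Put $e=S(0)=T(0)$.

For $y\le0$, both $S(y)$ and $T(y)$ lie in $[e-\delta,e]$. The upper bound for $T$ comes from (P2) and $\lambda_0\ge0$, and the other bounds come from (P1). For $y\ge0$, (P1) gives $S(y)\in[e,e+\delta]$ and $T(y)\le e+\delta$. If $\varphi$ has compact support, then also $T(y)\ge e$. So no values outside the stated intervals occur.

By Lemma 2.1, the gain $\nu+d$ occurs whenever $(2,2+d)$ is attainable on $\{y\}$. The resulting density belongs to $\mathcal F$ by Lemma 1.1. For $\nu<1/2$, Lemma 2.5 therefore finishes the proof.

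For $\nu\ge1/2$, use Lemma 2.2 with slopes $0$ and $1$. Let $\ell$ be the larger line at $y$, and choose the common intercept so that the first component equals $2$ there. This gives $d=\pm\delta$ locally, and Remark 2.1 fills in (10). Finally, for $y\ge0$, apply Lemma 2.4 to the constant pair $(2,2)$ with $a=2\nu$ and $\tau=0$. This gives $d=-2\nu\delta$, and Remark 2.1 applies again. □

For example, let $\nu=2$, so that $\varphi_0$ is the Laplace density. A noise whose characteristic function is everywhere within one percent of $1/(1+t^2)$ can increase $s_1^*$ by any amount from $0$ to $5/2$.

**Corollary 3.2.** *Let $\nu>0$ and $1\le p\le\infty$. If $f_1,f_2\in\mathcal F$, $\varphi_1,\varphi_2\in\mathcal N_\nu$ and $f_1*\varphi_1=f_2*\varphi_2$, then*
$$|s_p^*(f_1)-s_p^*(f_2)|\le|1/p-1/2|.$$
*Equality occurs with compactly supported noises for which both $\sup|\widehat\varphi_i/\widehat\varphi_0-1|$ are arbitrarily small. Hence, for $p\ne2$, no estimator based only on the observations and $\nu$ is pseudo-consistent for $s_p^*(f)$ on $\mathcal F\times\mathcal N_\nu$.*

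*Proof.* The two profiles agree at $0$ and have slopes in $[0,1]$. This gives the inequality.

For equality, take $f$ and a compactly supported $\varphi_2$ from Theorem 3.2, with gain $\nu+\delta$. Let $\varphi_1$ be the normalized truncation $\zeta(\cdot/L)\varphi_0$, with $L$ large, as in Lemma 2.1. It differs from a multiple of $\varphi_0$ by a Schwartz function, so its gain is $\nu$. Put $f_1=f*\varphi_2$ and $f_2=f*\varphi_1$. Both belong to $\mathcal F$, their parameters differ by $\delta$, and $f_1*\varphi_1=f_2*\varphi_2$. □

For $p=2$, in contrast, subtracting $\nu$ from any pseudo-consistent estimator of $s_2^*(f*\varphi)$ gives one of $s_2^*(f)$.

The last theorem shows that the common supporting line depends on the positivity in (C).

**Theorem 3.3.** *Let $\nu>1$. As $f$ ranges over $\mathcal F$ and $\varphi$ over the compactly supported densities with $|\widehat\varphi|\asymp\widehat\varphi_0$, the pairs $(S,T)=(S_f,S_{f*\varphi}-\nu)$ are exactly those for which* (P1) *holds, $T$ is nondecreasing and $S(0)=T(0)$.*

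*Proof.* Necessity follows from Lemma 1.1 and Plancherel's theorem.

For sufficiency, keep the notation of Lemma 2.2. Put $\Theta(\xi)=\xi|\xi|\widetilde\chi(\xi)$, and define a real Schwartz function $k^\circ$ by
$$\widehat{k^\circ}(t)=\widehat\varphi_0(t)\big(e^{\pm iR\Theta(t/D)}-1\big).$$
Integration by parts gives
$$|(k^\circ)^{(n)}(x)|\le C_{n,N}D^{n+1-\nu}(1+D|x|/R)^{-N}.$$
So $k^\circ$ satisfies (B3) for large $D$. Also $|k^\circ|\le D^{1-\nu}\omega$ for a single majorant $\omega$, valid for all $1\le R\le D$.

Let $k=k^\circ+D^{1-\nu}\omega$. Then $k\ge0$ and $\|k\|_1=D^{1-\nu}\int\omega\to0$. On $\Gamma_D$ we have $\widehat\varphi_0+\widehat k=\widehat\varphi_0\,Z(\cdot/D)^{\pm1}$. Use $u[1]$ with the plus sign and $u[z]$ with the minus sign, and take uniform limits. This gives blocks for every pair of lines $(\ell,\ell')$ with slopes in $[0,1]$, $\ell(0)=\ell'(0)$ and $\ell\ge0$, except that $k$ need not be even or satisfy $|\widehat k|\le\epsilon\widehat\varphi_0$.

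In Lemma 2.1, those two properties served only to give $\|k_i\|_1\le\epsilon_i$, which still holds, and to estimate $\widehat\Phi$. The spectra of the $k_i^\circ$ are disjoint. So $\widehat\Phi$ is now $\widehat\varphi_0$ times a unimodular function, plus a small multiple of $\widehat\omega$. Thus $|\widehat\Phi|\asymp\widehat\varphi_0$. The truncation of $\Phi$ also applies, because the $k_i^\circ$ satisfy (B3) and $\omega$ is a Schwartz function.

Let $\lambda_S,\lambda_T$ be slopes of supporting lines of $S,T$ at $0$. At each rational interior point, take a supporting line $\ell$ of $S$ and a supporting line $\ell'$ of $T$. The pairs $(\ell,\ \ell(0)+\lambda_Ty)$ and $(\ell'(0)+\lambda_Sy,\ \ell')$ dominate $(S,T)$. Step 4 of the proof of Theorem 3.1 finishes the argument. □

**Remark 3.1.** For $0<\nu<1/2$, conditions (P1)–(P3) are necessary, and Theorem 3.2 shows that the resulting bounds on the gain are sharp for each $p$ separately. We have not determined whether they describe all pairs of profiles in that range.
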